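# The Price of a Parsimonious Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

An identification algorithm watches the output of an unknown stochastic process from a countable class, and always holds a hypothesis from that class. We ask what it costs never to entertain a hypothesis much more complex than the truth. For every allowance of excess complexity, we determine up to constant factors both the optimal number of changes of mind and the optimal number of excess mispredictions. A single algorithm attains both.

For example, suppose that the truth has a $k$-bit description and that hypotheses may be $b$ bits longer, where $1\le b\le k$. The two optima are then $\Theta(k^2/b)$ and, over $n$ steps, $\Theta(k\sqrt{n/b})$. For fixed $b$, the leading constant of the first tends to $(\ln 2)/2$ as the permitted probability of exceeding the allowance tends to zero. The quadratic law is caused by noise: for deterministic processes, $O(k)$ changes of mind suffice.

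## 1 Introduction

Consider a scientist who observes a single time series and maintains a working model of the process behind it. Evans, Rajagopalan and Vazirani [4] proposed two requirements for this setting. The scientist should be *resolute*, changing models only finitely often in expectation, and *reliable*, predicting almost as well as the true model. Their Stubborn algorithm meets both requirements for every class $\{M_1,M_2,\dots\}$. Given a parameter $c>3$, it makes $O(i^c)$ changes of mind and $O(n^{2/3}i^{c/3})$ excess mispredictions when the truth is $M_i$.

The Stubborn algorithm has a third property, which appears in [4] as a step in a proof. By their Lemma 2, with high probability *every* hypothesis it ever holds has index $O(i^{c/(c-1)})$. It therefore obeys Occam's razor throughout the inquiry, although it does not know how complex the truth is. We call this property *parsimony*. Increasing $c$ improves parsimony and worsens the other two bounds. Is this conflict a feature of one algorithm, or of the problem? We show that it belongs to the problem, and we determine its size.

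Poland and Hutter [10] studied prediction by the minimum description length (MDL) hypothesis in the same setting. They bound its total squared error by a constant times the reciprocal of the prior of the truth, and show that this is sharp for MDL. That rule need not be resolute [9]. For enumerated classes of deterministic sequences, there are logarithmic bounds on errors and on changes of mind [2, 5], without a parsimony requirement.

Simplicity has also been studied in two other senses. Recursion-theoretic work on parsimony restricts the size of the *final* hypothesis and asks which classes remain learnable (see [1]). The Ockham efficiency theorems (see [8]) show that preferring simple theories minimizes retractions. There, simplicity is defined by the structure of the inference problem. We measure it by description length, as in [4], and find that it increases retractions. We know of no earlier lower bound on the cost of parsimony for stochastic sources.

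## 2 The Problem and Results

An *allowance* is a nondecreasing function $g$ from positive integers to positive integers with $g(i)\ge i$. An algorithm is *$(g,\delta)$-parsimonious* if, whenever the truth is $M_i$, with probability at least $1-\delta$ all its hypotheses have index at most $g(i)$. Allowing $b$ extra bits corresponds to $g(i)=2^b i$.

The allowance cuts the enumeration into *windows*
$$W_s=\{a_s,\dots,g(a_s)\},\qquad a_1=1,\quad a_{s+1}=g(a_s)+1 .$$
Let $r(i)$ be the number of the window containing $i$. With $H(N)=1+\frac12+\dots+\frac1N$, define
$$D(i)=\sum_{s\le r(i)} H\big(|W_s\cap[1,i]|\big).$$
Note that $D(i)\ge H(i)\ge \ln(i+1)$.

This quantity governs both resoluteness and reliability. We give a parsimonious algorithm with $O(D(i))$ expected changes of mind and $O(\sqrt{nD(i)})$ excess mispredictions. Neither bound can be improved, even if the other is relaxed to an arbitrary prescribed $o(n)$ bound. Some cases follow, with $w$, $\lambda>1$ and $\alpha>0$ fixed.

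| $g(i)$ | $D(i)$ |
|---|---|
| $i$ | $i$ |
| $i+w$ | $\sim i\,H(w+1)/(w+1)$ |
| $\lfloor\lambda i\rfloor$ | $\sim \ln^2 i/(2\ln\lambda)$ |
| $\lfloor i^{1+\alpha}\rfloor$ | $\Theta(\ln i)$ |

In terms of the description length $k=\log_2 i$, the cost is exponential with no slack, quadratic with one bit of slack, and linear with proportional slack. As a by-product, the last row answers the two questions that close [4], on polylogarithmically many changes of mind and on the gap between $\sqrt n$ and $n^{2/3}$.

We also locate the source of the cost. If the sources are deterministic, $D(i)$ can be replaced by $r(i)+\ln i$. The same replacement is possible in the misprediction bound for arbitrary sources, provided resoluteness is abandoned. With one bit of slack, this replaces $k^2$ by $k$.

Our algorithm, which we call the Frugal algorithm, puts groups of hypotheses on trial. Within a trial it uses the shrinking dartboard rule of Geulen, Vöcking and Winkler [6]. A schedule of retrials repairs wrongful rejections. The lower bounds use a source that imitates, one after another, mixtures of many groups of simpler sources. During each imitation, parsimony confines the algorithm to the group being imitated.

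## 3 Model

A *source* $M$ is a distribution on infinite binary strings. We write $M[x]$ for the probability of the prefix $x$, and $M[a|x]$ for the probability of the next bit. If $M[x]=0$ we put $M[1|x]=1$. For a string $y$, $M[y|x]$ is the product of the successive next-bit probabilities. A source *predicts* 0 after $x$ if $M[0|x]>1/2$, and predicts 1 otherwise. This is the prediction rule of [4]. The Bayes mixture of the class is
$$B=\sum_{j\ge1}\frac{M_j}{j(j+1)}.$$

After seeing $x_{<t}=x_1\cdots x_{t-1}$, an algorithm outputs an index $G_t$ and predicts $x_t$ according to $M_{G_t}$. As in [4], a deterministic algorithm is a function from strings to hypotheses. Our lower bounds allow randomized algorithms as well.

We write $E_i$ for expectation when the truth is $M_i$. Let $S$ count all $t$ with $G_{t+1}\ne G_t$, and let $S_n$ count those with $t<n$. Let $R_i(n)$ be the expected number of mispredictions in $n$ steps, minus that of $M_i$ itself. Every step contributes a nonnegative amount to $R_i(n)$.

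For distributions $P,P'$ on a bit, let
$$h(P,P')=\tfrac12\sum_a\big(\sqrt{P(a)}-\sqrt{P'(a)}\big)^2\in[0,1].$$
We use three standard facts: $\sqrt h$ is a metric, $|P(0)-P'(0)|\le\sqrt{2h}$, and $2h$ is at most the Kullback–Leibler divergence. Write $h_t(M,K)=h(M[\cdot|x_{<t}],K[\cdot|x_{<t}])$. The chain rule gives, for any source $K$,
$$E_i\sum_{t\le n}h_t(M_i,K)\le \tfrac12E_i\ln\frac{M_i[x_1\cdots x_n]}{K[x_1\cdots x_n]}.\tag{1}$$

Suppose the bit $a$ predicted at step $t$ always has probability at least $1/2$ under some distribution $P_t$ determined by the past. The conditional excess at that step is
$$(1-2M_i[a|x_{<t}])_+\le 2\,|P_t(a)-M_i[a|x_{<t}]|.$$
By Cauchy–Schwarz,
$$R_i(n)^2\le 8n\,E_i\sum_{t\le n}h\big(M_i[\cdot|x_{<t}],P_t\big).\tag{2}$$

We also need a result of Hutter and Muchnik, based on an argument of Vovk.

**Fact** ([7], Lemma 4). *If $K[x]\ge wM[x]$ for every $x$, then*
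$$E_M\exp\Big(\sum_{t\ge1} h_t(M,K)\Big)\le w^{-1/2}.$$

## 4 The Frugal algorithm

The algorithm is given $\delta\in(0,1)$ and a partition of the indices into consecutive finite intervals $V_1,V_2,\dots$. It has parameters $\Gamma\ge2$ and $0<\eta\le1/2$. Put
$$q=\min(\delta,\Gamma^{-2}),\qquad c_s=1+\ln|V_s|,\qquad C_s=c_1+\dots+c_s .$$

**The schedule.** List the pairs $(s,v)$, with $s\ge1$ and $v\ge0$, in nondecreasing order of the *key* $\Gamma^vC_s$. Only finitely many keys lie below any bound. The algorithm works through this list. For the pair $(s,v)$ it holds a *trial* of $V_s$, to which we assign the *cost* $c_s$. A trial may last forever.

**A trial.** Suppose a trial of $V$ begins after the string $x$. Define a reference distribution on continuations $y$ by
$$K[y|x]=\frac12B[y|x]+\frac1{2|V|}\sum_{j\in V}M_j[y|x].$$
At each step $t$ of the trial, every $j\in V$ is charged the loss $\ell_t(j)=h_t(M_j,K)$. The trial ends after the first step at which every $j\in V$ has accumulated, in this trial, a loss greater than
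$$\theta=\ln(2|V|/q).$$

**The hypothesis.** Give $j\in V$ the weight $w_t(j)=\prod_u(1-\eta\ell_u(j))$, where $u$ ranges over the steps of this trial before $t$.

- At the start of a trial, choose the hypothesis uniformly from $V$.
- After step $t$, with probability $\eta\ell_t(G_t)$, *redraw*: choose $G_{t+1}$ with probabilities proportional to $w_{t+1}$. Otherwise keep $G_t$.

A redraw after the last step of a trial is counted, but its result is discarded. In Section 6 we fix the coins once and for all, which makes the algorithm deterministic.

**Theorem 1** *For every class, every allowance $g$ and every $\delta\in(0,1)$, there is a deterministic $(g,\delta)$-parsimonious algorithm such that, for all $i$ and $n$,*

*A. $E_iS=O(D(i))$;*

*B. $R_i(n)=O(\sqrt{nD(i)})$.*

*The constants depend only on $\delta$.*

**Theorem 2** *Fix $g$, $\delta\in(0,1)$, an index $i$ with $D(i)\ge4$, and any function $\rho(n)=o(n)$.*

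*A. There is a class on which every $(g,\delta)$-parsimonious algorithm satisfying $R_j(n)\le\rho(n)$ for all $j\le i$ and all $n$ has*
$$\max_{j\le i}E_jS\ge(1-\delta)D(i)/5 .$$

*B. For every sufficiently large $n$, there is a class on which every $(g,\delta)$-parsimonious algorithm satisfying $E_jS_n\le\rho(n)$ for all $j\le i$ has*
$$\max_{j\le i}R_j(n)\ge(1-\delta)^2\sqrt{nD(i)}/800 .$$

**Theorem 3** *Let $g(i)=\lfloor\lambda i\rfloor$ with $\lambda>1$ fixed. For every $\epsilon>0$, Theorem 1 holds with*
$$E_iS\le(1+\epsilon)\frac{\ln^2i}{2\ln\lambda}+O(\ln(i+1)),$$
*the constants now depending on $\epsilon,\delta,\lambda$. As $i\to\infty$, Theorem 2A holds with the lower bound*
$$(1-\delta-o(1))\frac{\ln^2i}{2\ln\lambda}.$$

We now choose the partitions. Throughout, $V_\sigma$ is the interval containing the true index $i$.

For Theorem 1, cut each window from left to right into pieces of lengths $2^{2^0},2^{2^1},2^{2^2},\dots$, the last piece possibly being shorter. Suppose the first $N$ elements of a window meet pieces $0,\dots,u$. These pieces have total cost at most $2^{u+2}$, and either $u=0$ or $2^{u-1}<\log_2N$. Their cost is therefore at most $12H(N)$, and
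$$C_\sigma\le12D(i).\tag{3}$$

For Theorem 3, take $V_s=W_s$. Since $\lambda a_s<a_{s+1}\le\lambda a_s+1$, both $a_s$ and $|W_s|$ are $\Theta(\lambda^s)$. Hence $C_\sigma$ and $D(i)$ are both
$$\frac{\ln^2i}{2\ln\lambda}+O(\ln(i+1)).\tag{4}$$

With either partition, all indices in $V_1\cup\dots\cup V_\sigma$ are at most $g(a_{r(i)})\le g(i)$.

## 5 Parsimony

### 5.1 The trials

The beginnings and ends of trials depend on the data but not on the coins. Let $m$ be the number of trials ever begun, and let $A$ be their total cost. Thus $m\le A$.

**Lemma 4** *For every setting of its coins, the Frugal algorithm is $(g,\delta)$-parsimonious. Moreover,*
$$E_iA\le\Big(\frac{\Gamma}{\Gamma-1}\Big)^2C_\sigma .$$

**Proof:** Condition on the string $x$ after which a trial of $V_\sigma$ begins. The reference distribution satisfies $K[y|x]\ge M_i[y|x]/(2|V_\sigma|)$. The trial can end only if the loss of $i$ exceeds $\theta$. By the Fact and Markov's inequality, this has probability at most $\sqrt{2|V_\sigma|}\,e^{-\theta}\le q$.

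The pair $(\sigma,0)$ precedes every pair $(s,v)$ with $s>\sigma$. So with probability at least $1-\delta$, no interval beyond $V_\sigma$ is ever tried. This proves parsimony.

For fixed $v$, the pairs $(s,v)$ with key at most $z$ have total cost at most $z\Gamma^{-v}$. All pairs with key at most $z$ therefore cost at most $z\Gamma/(\Gamma-1)$. Let $v^*$ be the least $v$ such that the trial $(\sigma,v)$ is never completed. Then $v^*\ge v$ has probability at most $q^v$, and every trial begun has key at most $\Gamma^{v^*}C_\sigma$. Consequently
$$E_iA\le\frac{\Gamma}{\Gamma-1}C_\sigma\sum_{v\ge0}(q\Gamma)^v .$$
The lemma follows because $q\Gamma\le1/\Gamma$. ■

### 5.2 Separated families

We next set up the framework for both lower bounds. Call nonempty sets $J_1,\dots,J_d\subseteq[1,i]$ a *separated family* if $\min J_{u+1}>g(\max J_u)$ for each $u<d$. Its *weight* is
$$\Delta=\sum_uH(|J_u|)-1 .$$

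**Lemma 5** *There is a separated family with $\Delta\ge D(i)/2-1$. If $g(i)=\lfloor\lambda i\rfloor$, there is one with $\Delta\ge(1-o(1))\ln^2i/(2\ln\lambda)$.*

**Proof:** We have $g(\max W_s)\le g(a_{s+1})<a_{s+2}$. So the nonempty sets $W_s\cap[1,i]$ with $s$ odd are separated, as are those with $s$ even. One of these families accounts for at least half of $D(i)$.

For the second claim, fix $\epsilon>0$ and put $\mu=(1+\epsilon)\lambda$. Take the sets of integers in $[\mu^u,(1+\epsilon)\mu^u)$ that are nonempty and contained in $[1,i]$. They are separated and have sizes $\epsilon\mu^u+O(1)$. Their weight is thus $\ln^2i/(2\ln\mu)+O(\ln i)$. Since $\epsilon$ is arbitrary, the claim follows. ■

Each lower bound uses a reference source $Q$ and divides an initial period of time into consecutive *stages* $1,\dots,d$. Some or all of the sources indexed by $J_u$ are the *decoys of stage $u$*. They follow $Q$ before stage $u$, and output only 1's after it. Every source that is not a decoy outputs only 1's. Separation then gives:

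> $(*)$ During stage $u$, a hypothesis with index at most $g(\max J_u)$ either is a decoy of stage $u$ or predicts 1.

## 6 Resoluteness

### 6.1 The upper bound

Let $Y$ be the total number of redraws, and let $L=\sum_t\ell_t(G_t)$. Define
$$\Phi=\sum_{\text{trials begun}}\big(\ln|V|+2\eta(\theta+1)\big).$$

**Lemma 6** *Fix an infinite string on which finitely many trials begin. With expectations over the coins only,*
$$E\,(1+\eta)^Y\le e^{\eta\Phi},\qquad E\big[e^{\eta L/2}2^{-Y}\big]\le1 .$$

**Proof:** Let $Z_t=\sum_jw_t(j)$. We claim that, given which earlier steps had redraws, $G_t$ has distribution $w_t/Z_t$. This holds at the start of a trial. If it holds at step $t$, then the probability that $G_t=j$ and no redraw occurs is $w_{t+1}(j)/Z_t$. So the next hypothesis has distribution proportional to $w_{t+1}$, whether or not a redraw occurs. This proves the claim.

It follows that the redraw indicators are independent, with means
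$$1-Z_{t+1}/Z_t\le\ln(Z_t/Z_{t+1}).$$
In each trial the total weight starts at $|V|$. Throughout the trial, including just after its last step, some index has accumulated loss at most $\theta+1$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, the total weight stays at least $e^{-2\eta(\theta+1)}$. The means therefore sum to at most $\Phi$. An indicator with mean $p$ contributes a factor $1+\eta p\le e^{\eta p}$, which gives the first inequality. In particular, $Y$ is almost surely finite.

For the second inequality, a step with loss $\ell$ multiplies the running value of $e^{\eta L/2}2^{-Y}$ by a factor of conditional mean $e^{\eta\ell/2}(1-\eta\ell/2)\le1$. Apply Fatou's lemma. ■

These exponential moments let one setting of the coins serve all sources. Put
$$U=(1+\eta)^Ye^{-\eta\Phi}+e^{\eta L/2}2^{-Y},$$
with $U=\infty$ if $Y=\infty$. By Lemma 4, finitely many trials begin almost surely under every $M_j$, and hence under $B$. By Lemma 6 and Fubini's theorem, some setting of the coins has $E_BU\le2$. Fix it.

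Since $M_i\le i(i+1)B$, Jensen's inequality gives, for every $i$,
$$E_i\ln U\le\Lambda_i,\qquad\text{where }\Lambda_i=\ln(2i(i+1)).$$
Each of the two terms of $U$ is at most $U$. Taking logarithms and using $\ln(1+\eta)\ge\eta/(1+\eta)$, we obtain
$$E_iY\le(1+\eta)E_i\Phi+\frac{2\Lambda_i}{\eta},\qquad E_iL\le\frac2\eta\big(E_iY+\Lambda_i\big).\tag{5}$$

In a trial of $V_s$ we have $\theta+1=c_s+\ln(2/q)\le c_s\ln(2e/q)$. Therefore $\Phi+m\le(1+2\eta\ln(2e/q))A$. Since $S\le Y+m$, Lemma 4 and (5) give
$$E_iS\le E_i(Y+m)\le(1+\eta)\Big(1+2\eta\ln\frac{2e}q\Big)\Big(\frac\Gamma{\Gamma-1}\Big)^2C_\sigma+\frac{2\Lambda_i}\eta .\tag{6}$$

Take $\Gamma=2$ and $\eta=1/2$. Then (3) and $\Lambda_i=O(D(i))$ prove Theorem 1A.

For Theorem 3, choose $\Gamma$ large and then $\eta$ small, so that the coefficient of $C_\sigma$ in (6) is at most $1+\epsilon$. The stated bound on $E_iS$ follows from (4).

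### 6.2 The lower bound

Eliminating $N$ options in random order forces about $H(N)$ moves. This argument is familiar from on-line algorithms [3]. We show that parsimony makes the algorithm pay this amount afresh for every set in a separated family.

**Lemma 7** *Given a separated family of weight $\Delta$ and any $\zeta>0$, there is a class on which every algorithm satisfying the hypotheses of Theorem 2A has*
$$\max_{j\le i}E_jS\ge(1-\delta)\Delta-\zeta .$$

**Proof:** Stage $u$ consists of $|J_u|$ rounds. At its start, all members of $J_u$ are *live*. In each round, $Q$ outputs a run of $T$ zeros. It then uses $\lceil\log_2(i+1)\rceil$ bits to name a uniformly random live index, which ceases to be live. There are $\nu=\sum_u|J_u|$ rounds in all, taking $n=\nu(T+\lceil\log_2(i+1)\rceil)$ steps.

Every $j\in J_u$ is a decoy. Up to the end of stage $u$, the source $M_j$ is $Q$ conditioned on $j$ being named last in that stage. Two properties follow.

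1. Up to the end of stage $u$, the uniform mixture of its decoys is exactly $Q$.
2. Once $j$ has been named, $M_j$ always predicts 1. Either it has assigned probability zero to the data, or its stage is over.

Run the algorithm on $Q$. Under each decoy of the last stage, a prediction of 1 inside a run of zeros contributes a full excess misprediction. By property 1, the expected number of such predictions under $Q$ is at most $\rho(n)$.

For $\tau\in\{1,\dots,T\}$, let $t_z$ be the $\tau$th step of round $z$, and let $e_z$ be the probability of predicting 1 at $t_z$. By averaging, we can choose $\tau$ so that
$$\sum_ze_z\le\rho(n)/T .$$

Suppose round $z$ lies in stage $u$ and begins with $l_z$ live indices. Under each decoy of that stage, the event $G_{t_z}>g(\max J_u)$ has probability at most $\delta$. By property 1, the same is true under $Q$. By $(*)$ and property 2, $G_{t_z}$ is a live decoy of stage $u$ with probability at least $1-\delta-e_z$.

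Given the past and the algorithm's coins, the index named in this round is uniform over the live ones. It therefore equals $G_{t_z}$ with probability at least $(1-\delta-e_z)/l_z$. If this happens and $z<\nu$, the algorithm either changes its mind between $t_z$ and $t_{z+1}$, or predicts 1 at $t_{z+1}$. Since $\sum_{z<\nu}1/l_z=\Delta$,
$$E_QS_n\ge\sum_{z<\nu}\Big(\frac{1-\delta}{l_z}-e_z-e_{z+1}\Big)\ge(1-\delta)\Delta-\frac{2\rho(n)}T .$$
Choose $T$ so large that the last term is at most $\zeta$. This choice does not depend on the algorithm. Finally, $E_QS_n$ is the average of $E_jS_n$ over $j\in J_d$. ■

When $D(i)\ge4$, Lemma 5 supplies $\Delta\ge D(i)/4$, and Theorem 2A follows. The second part of Lemma 5 gives the lower bound in Theorem 3.

## 7 Reliability

### 7.1 The upper bound

Join the next-bit probabilities of the successive reference distributions into one source $K$. Each trial loses at most a factor of two against $B$. Every prefix $x$ of the data therefore satisfies
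$$K[x]\ge2^{-m}B[x]\ge\frac{2^{-m}M_i[x]}{i(i+1)}.$$
By (1), $E_i\sum_th_t(M_i,K)\le(\Lambda_i+E_im)/2$. Since $\sqrt h$ is a metric,
$$E_i\sum_th_t(M_i,M_{G_t})\le2E_iL+\Lambda_i+E_im .$$
By (5) and (6), the right side is $O(C_\sigma+\Lambda_i)$, which is $O(D(i))$ for either partition. Now (2) proves Theorem 1B, including the version asserted in Theorem 3.

### 7.2 The lower bound

We need decoys whose average is a slightly biased coin, although each decoy predicts the less likely bit at every other step. We first construct two of them on a single block.

Let $T$ be a positive even integer, and put
$$\beta=\frac{1-\delta}4,\qquad\kappa=\frac\beta{\sqrt T},\qquad\gamma=\frac\kappa{16},\qquad p=\frac12+\gamma .$$
Let $Q$ output independent bits, each equal to 0 with probability $p$. Note that $p(1-p)\ge3/16$.

On a block of $T$ steps, define $X_0=0$. Call step $t$ *active* if $|X_{t-1}|<1/2$. At an active step put
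$$X_t=X_{t-1}+(-1)^t\kappa\,(\mathbf 1[x_t=0]-p),$$
and at any other step put $X_t=X_{t-1}$. Under $Q$ this is a martingale with $|X_t|<3/4$ and $E X_T^2\le\kappa^2T/4=\beta^2/4$. Hence
$$Q(\text{some step of the block is inactive})\le Q(|X_T|\ge\tfrac12)\le\beta^2 .\tag{7}$$

Let $Q^+$ and $Q^-$ be the distributions on the block with densities $1+X_T$ and $1-X_T$ relative to $Q$. Their average is $Q$. Each is within total variation distance $E|X_T|/2\le\beta$ of $Q$.

**Claim** *Each of $Q^+$ and $Q^-$ predicts 1 at one of any two consecutive active steps.*

**Proof:** The density of $Q^\pm$ on the first $t$ bits is $1\pm X_t$. So at an active step,
$$Q^\pm[0|x_{<t}]=p\pm(-1)^t\,\frac{\kappa\,p(1-p)}{1\pm X_{t-1}} .$$
The second term alternates in sign, and its magnitude is at least $3\kappa/32>\gamma$. ■

**Lemma 8** *Given a separated family of weight $\Delta>0$ and any sufficiently large $n$, there is a class on which every algorithm satisfying the hypotheses of Theorem 2B has*
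$$\max_{j\le i}R_j(n)\ge(1-\delta)^2\sqrt{n\Delta}/400 .$$

**Proof:** Let $b_u=\lfloor\log_2|J_u|\rfloor$. Give stage $u$ exactly $b_u+1$ blocks if $u<d$, and give the last stage $b_d$ blocks. Since $H(N)\le1+\lfloor\log_2N\rfloor$, the total number $\nu$ of blocks is at least $\Delta$. Take $T=2\lfloor n/(2\nu)\rfloor$, so that $n/2\le\nu T\le n$ for large $n$.

Stage $u$ has $2^{b_u}$ decoys, one for each assignment of signs to its blocks, with the first sign fixed to $+$ when $u<d$. A decoy generates these blocks independently, using $Q^+$ or $Q^-$ according to the signs.

Up to the end of stage $u$, the uniform mixture of its decoys differs from $Q$ only on the block with the fixed sign. It is therefore within distance $\beta$ of $Q$. For the last stage it equals $Q$. Parsimony now gives, at every step $t$ of stage $u$,
$$Q\big(G_t>g(\max J_u)\big)\le\delta+\beta .\tag{8}$$

Split every block into pairs of consecutive steps, and fix a pair in stage $u$. By (7) and (8), with probability at least $1-\delta-\beta-\beta^2\ge2\beta$, both steps are active and the hypothesis at the first step has index at most $g(\max J_u)$. On this event, $(*)$ and the Claim show that the algorithm either changes its mind within the pair or predicts 1 at least once.

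There are $\nu T/2$ pairs. Since $Q$ is the mixture of the last stage's decoys, $E_QS_{\nu T}\le\rho(n)$. So for large $n$, the expected number of predictions of 1 in the first $\nu T$ steps is at least
$$\beta\nu T-\rho(n)\ge\beta\nu T/2 .$$

Under $Q$, each prediction of 1 costs $2\gamma$ more in expectation than a prediction of 0. Under its own distribution, each decoy predicts at least as well as the constant prediction 0. Averaging over the decoys of the last stage, we find one with
$$R_j(n)\ge R_j(\nu T)\ge\gamma\beta\nu T=\frac{\beta^2}{16}\,\nu\sqrt T\ge\frac{(1-\delta)^2}{256}\sqrt{\frac{n\Delta}2}.$$
This implies the stated bound. ■

Taking $\Delta\ge D(i)/4$ proves Theorem 2B.

## 8 Where the price comes from

The lower bounds use both noise and a limit on changes of mind. The next theorem shows that both are needed. For $g(i)=2i$, the quantity $r(i)+\ln i$ has order $\ln i$, whereas $D(i)$ has order $\ln^2 i$.

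**Theorem 9** *Let $g$ be any allowance.*

*A. If every source is deterministic, there is a $(g,0)$-parsimonious algorithm that makes at most $r(i)+2\log_2(i+1)$ mispredictions, and changes its mind only after a misprediction.*

*B. For arbitrary sources and $\delta\in(0,1)$, there is a $(g,\delta)$-parsimonious algorithm, not necessarily resolute, with*
$$R_i(n)=O\big(\sqrt{n(r(i)+\ln i)}\big).$$
*The constant depends only on $\delta$.*

**Proof (A):** We adapt the halving argument of [2]. Choose a hypothesis at the start and after each misprediction, as follows. Let $y$ be the infinite continuation of the current string that follows the predictions of $B$. Take the first window containing a source consistent with the data. Among its consistent sources, choose one that agrees with $y$ for longest. This window is never beyond $W_{r(i)}$, so the algorithm is parsimonious.

Consider the next misprediction. If the data have left $y$ by then, their probability under $B$ has at least halved since the choice. That probability is always at least $1/(i(i+1))$, so this case occurs at most $2\log_2(i+1)$ times. Otherwise every source in the window has been refuted. That case occurs at most $r(i)-1$ times. ■

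**Proof (B):** We may assume $\delta\le1/2$. Maintain a level $s$ and a capital, both initially 1. After the string $x$, let $a$ be the prediction of $B$.

- If some source in $W_1\cup\dots\cup W_s$ predicts $a$, output it.
- Otherwise call the step *forced*. Output $M_1$, and on seeing the next bit $a'$, multiply the capital by $2B[a'|x]$.

Whenever the capital is at least $1/\delta$, increase $s$ by one and reset the capital to 1.

Suppose $s\ge r(i)$. At a forced step, $M_i[a|x]\le1/2\le B[a|x]$. The multiplier therefore has conditional mean
$$1+(2M_i[a|x]-1)(2B[a|x]-1)\le1 .$$
By the maximal inequality for nonnegative supermartingales, each such level is left with conditional probability at most $\delta$. This proves parsimony. It also shows that the expected final level is at most $r(i)+1$.

Let $K$ be the source that tosses a fair coin at forced steps and follows $B$ at all others. The algorithm's prediction always has probability at least $1/2$ under $K$. The ratio $B[x]/K[x]$ is the product of all multipliers so far. Each multiplier is at most 2, so this ratio is at most $(2/\delta)^s$. Hence
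$$E_i\ln\frac{M_i[x_1\cdots x_n]}{K[x_1\cdots x_n]}\le\ln(i(i+1))+(r(i)+1)\ln(2/\delta).$$
Apply (1) and (2). ■

Part A explains the role of noise. In a deterministic world, every surprise to the Bayes predictor uses up part of the description length of the truth. A stochastic source can generate the elimination orders of Lemma 7 with its own coins, at no cost in description length.

## 9 Open questions

Our lower bounds use classes built for the purpose. What is the price of parsimony for a structured class, such as finite state sources ordered by the length of their descriptions?

We have made no claim about running time, and the fixing of the coins in Section 6 is not effective. Some loss of effectiveness is to be expected: computable deterministic strategies that identify indices in an enumerated class can require linearly many changes of mind [5]. It would be interesting to know for which classes the randomized Frugal algorithm can be implemented efficiently.
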